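\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Short proofs for extendible quantum measurements\\ and their bound on classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric extensions turn questions about local operations and one-way classical communication (one-way LOCC) into semidefinite programs. Singh, Nuradha, and Wilde applied them to measurements on finite-dimensional systems with finitely many outcomes. They showed that $k$-extendible measurements converge to one-way LOCC measurements, that they yield a semidefinite upper bound on the one-shot classical capacity of a channel, and that the program for $n$ channel uses reduces to size polynomial in $n$ when $k$ and the channel are fixed. Here we give short, self-contained proofs of all three results. Convergence follows from the polarization identity and one variance computation, with no de Finetti theorem, entropy inequality, or measurement distortion bound. For a measurement on $AB$, the trace-norm error of each element is at most $4|A||B|^{5/2}/\sqrt{k}$, which implies the original estimate and is independent of the number of outcomes. The capacity bound follows by writing down a feasible point for each code, and the reduction for $n$ uses follows by expanding polynomials.
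\end{abstract}

\section{Introduction}

Two distant parties who share a quantum system can perform only some of the measurements that quantum theory allows. In one basic setting, Alice measures her share and reports the result to Bob, who then chooses how to measure his. This is the setting of local operations and one-way classical communication (one-way LOCC). Optimizing over such measurements is difficult, which makes tractable outer approximations valuable.

Building on the extendibility of states~\cite{DPS04} and channels~\cite{KDWW19,BBFS21}, Singh, Nuradha, and Wilde~\cite{SNW24} introduced one such approximation, the $k$-extendible measurements. They proved three theorems about it in finite dimensions. The first is an upper bound on the one-shot classical capacity by a semidefinite program (SDP). The second states that the approximation converges to one-way LOCC at rate $O(1/\sqrt{k})$, for fixed dimensions and a fixed finite outcome set. The third reduces the SDP for $n$ uses of a fixed channel, at fixed $k$, to size polynomial in $n$. In this paper, we prove all three from the definitions.

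The convergence theorem is the one whose proof changes the most. In~\cite{SNW24} it is deduced from a de Finetti theorem with linear constraints~\cite{BBFS21}. That result follows the conditioning method of~\cite{KR05,BH17}, and it rests on the chain rule for mutual information, Pinsker's inequality, and a bound on the distortion of an informationally complete measurement in the presence of quantum side information (see~\cite[Section~3.1]{KZ26} for a recent account). Related results for channels have been derived from de Finetti theorems for states~\cite{MSW17,YBD26}, and another proof of the limiting statement for constrained extensions appears in~\cite{OZNPQ24}.

Our argument starts from an exact identity. Every $k$-extendible measurement can be written in one-way LOCC form if Bob's measurement is replaced by a tomographic estimate, which need not be a valid measurement. This estimate differs from a valid measurement by an average of $k$ orthogonal random variables, and computing the variance finishes the proof. Comparing empirical averages with averaged conditional expectations is a standard martingale device, and Zambrano~\cite{Zam26} used it for the tomography of sources that are not independent and identically distributed. That work is the closest to our variance step. Empirical frequencies also underlie the classical finite de Finetti theorem~\cite{DF80}, and Pl\'avala~\cite{Pla26} combined tomography and martingales with the infinite de Finetti representation to treat inequality constraints. What we add is the exact identity, which lets the variance step replace the de Finetti theorem altogether.

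The rest of the paper follows the order of~\cite{SNW24}, and our Theorems~\ref{thm:capacity}--\ref{thm:nshot} carry the same numbers as their counterparts there. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:ext} treats convergence, and Section~\ref{sec:capacity} treats the capacity bound and its $n$-shot version. The appendices contain the complete proofs, none of which relies on a cited result.

\section{Notations and preliminaries}\label{sec:prelim}

All systems are finite dimensional, and all outcome sets are finite. We write $|A|$ for the dimension of a system $A$, $[k]$ for $\{1,\ldots,k\}$, $y_i^j$ for $(y_i,\ldots,y_j)$, and $B_i^j$ for the copies $B_i\cdots B_j$ of a system $B$. Transposition on $B$ is denoted by $T_B$. For a permutation $\pi\in S_k$, the unitary channel $\mathcal{W}^{\pi}$ moves the content of $B_j$ to $B_{\pi(j)}$. The trace norm and the Hilbert--Schmidt norm of any operator on $B$ obey $\|X\|_1^2\le |B|\,\|X\|_2^2$.

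An operator $X_{RB}$ \emph{acts trivially on $B$} if it has the form $X'_R\otimes I_B$. Equivalently,
\begin{equation}
X_{RB}=\frac{1}{|B|}\Tr_B[X_{RB}]\otimes I_B .
\end{equation}

The Choi operator of a channel $\mathcal{N}_{A\to B}$ is $\Gamma^{\mathcal{N}}_{AB}\coloneqq\sum_{a,b}|a\rangle\!\langle b|\otimes\mathcal{N}(|a\rangle\!\langle b|)$. Expanding this sum gives
\begin{equation}\label{eq:choi}
\Tr\!\left[(\rho^T\otimes L)\,\Gamma^{\mathcal{N}}_{AB}\right]=\Tr[L\,\mathcal{N}(\rho)].
\end{equation}

A positive operator-valued measure (POVM) is a family of positive semidefinite operators whose sum is the identity. A bipartite POVM belongs to the one-way LOCC set $\operatorname{1WL}$ if its elements have the form
\begin{equation}\label{eq:1WL}
\Lambda^y_{AB}=\sum_{x\in\mathcal{X}}E^x_A\otimes F^{x,y}_B
\end{equation}
for a POVM $\{E^x_A\}_x$ and POVMs $\{F^{x,y}_B\}_y$, one for each $x$.

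\section{\texorpdfstring{$k$}{k}-Extendible measurements}\label{sec:ext}

Let us recall the hierarchy under study.

\begin{definition}[$k$-extendible POVM~\cite{SNW24}]\label{def:ext}
For $k\ge2$, a POVM $\{P^y_{AB}\}_{y\in\mathcal{Y}}$ is $k$-extendible if some POVM $\{G^{y_1^k}\}_{y_1^k\in\mathcal{Y}^k}$ on $AB_1^k$ satisfies
\begin{gather}
\sum_{y_2^k}G^{y_1^k}=P^{y_1}_{AB_1}\otimes I_{B_2^k},\label{eq:marg}\\
\sum_{y_k}\Tr_A\!\left[G^{y_1^k}\right]\ \text{acts trivially on }B_k,\label{eq:ns}\\
\mathcal{W}^{\pi}\!\left(G^{(y_{\pi(1)},\ldots,y_{\pi(k)})}\right)=G^{y_1^k},\label{eq:perm}
\end{gather}
for all values of the unsummed outcomes and all $\pi\in S_k$.
\end{definition}

As observed in~\cite{SNW24}, the POVM in~\eqref{eq:1WL} is $k$-extendible for every $k$, because the operators
\begin{equation}\label{eq:product}
\sum_{x}E^x_A\otimes F^{x,y_1}_{B_1}\otimes\cdots\otimes F^{x,y_k}_{B_k}
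\end{equation}
satisfy~\eqref{eq:marg}--\eqref{eq:perm}. The substance lies in the approximate converse.

\begin{proposition}[\cite{SNW24}]\label{prop:conv}
For fixed $A$, $B$, and $\mathcal{Y}$, the Hausdorff distance between the set of $k$-extendible POVMs and $\operatorname{1WL}$ tends to zero as $k\to\infty$.
\end{proposition}

Theorem~\ref{thm:conv} in Appendix~\ref{app:conv} proves this with error at most $4|A||B|^{5/2}/\sqrt{k}$ in trace norm for each element. The approximating protocol is easy to describe. Alice runs the whole extension $G$ in her own laboratory, feeding random probe states into $B_1,\ldots,B_k$, and she sends Bob the record of probes and outcomes. Bob picks $j\in[k]$ at random. He then performs the measurement that $G$ induces on $B_j$, for a maximally mixed $A$, given the first $j-1$ entries of the record. Condition~\eqref{eq:ns} makes this a valid measurement. Condition~\eqref{eq:marg} ensures that the protocol would reproduce $P$ exactly if Bob could use the tomographic estimate built from the record instead.

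\section{Application to one-shot classical capacity}\label{sec:capacity}

A code with $M$ messages for a channel $\mathcal{N}_{A\to B}$ consists of states $\rho^1_A,\ldots,\rho^M_A$ and a decoding POVM $\{\Lambda^m_B\}_{m\in[M]}$. For $\varepsilon\in[0,1]$, the one-shot classical capacity $C^{\varepsilon}(\mathcal{N})$ is the supremum of $\log_2M$ over the codes that satisfy
\begin{equation}\label{eq:code}
\Tr[\Lambda^m\mathcal{N}(\rho^m)]\ge1-\varepsilon\qquad\forall m\in[M].
\end{equation}
The following bound combines extendibility with positivity of partial transposes. Its first level is the bound of Matthews and Wehner~\cite{MW14}.

\begin{theorem}[\cite{SNW24}]\label{thm:capacity}
For every channel $\mathcal{N}_{A\to B}$ between finite-dimensional systems, $\varepsilon\in[0,1]$, and integer $k\ge1$,
\begin{equation}
C^{\varepsilon}(\mathcal{N})\le-\log_2\inf\lambda .
\end{equation}
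The infimum is over $\lambda\ge0$, states $\rho_A$, and operators $\{Q^{y_1^k}\}_{y_1^k\in\{0,1\}^k}$ on $AB_1^k$ such that
\begin{gather}
\sum_{y_1^k}Q^{y_1^k}=\rho_A\otimes I_{B_1^k},\label{eq:s-sum}\\
Q^{y_1^k}\ge0,\label{eq:s-pos}\\
\mathcal{W}^{\pi}\!\left(Q^{(y_{\pi(1)},\ldots,y_{\pi(k)})}\right)=Q^{y_1^k}\quad\forall\pi\in S_k,\label{eq:s-perm}\\
T_{B_1^j}\!\left(Q^{y_1^k}\right)\ge0\quad\forall j\in[k],\label{eq:s-ppt}\\
\sum_{y_2^k}\Tr_A\!\left[Q^{(0,y_2^k)}\right]\le\lambda I_{B_1^k},\label{eq:s-lambda}\\
\sum_{y_k}\Tr_A\!\left[Q^{y_1^k}\right]\ \text{acts trivially on }B_k,\label{eq:s-ns}\\
\sum_{y_2^k}\Tr\!\left[Q^{(0,y_2^k)}\!\left(\Gamma^{\mathcal{N}}_{AB_1}\otimes\frac{I_{B_2^k}}{|B|^{k-1}}\right)\right]\ge1-\varepsilon,\label{eq:s-err}
\end{gather}
for all values of the unsummed outcomes.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:capacity}.
\end{proof}

The derivation in~\cite{SNW24} purifies the average code state, builds a local test from a pretty good measurement, passes to a restricted hypothesis testing relative entropy, applies a minimax theorem, and changes variables. All five steps can be omitted, because the codewords and decoding operators, arranged as in~\eqref{eq:product}, already form a feasible point. Viewing a code as a feasible point is familiar from the theory of non-signalling codes~\cite{Mat12,WXD18}, and the point that we use is implicit in~\cite{MW14,SNW24}. Our contribution here is only the direct verification.

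\subsection{Computing the bound in the \texorpdfstring{$n$}{n}-shot setting}

For $\mathcal{N}^{\otimes n}$, the matrices in Theorem~\ref{thm:capacity} have size exponential in $n$. When $k$ and the dimensions of $\mathcal{N}$ are fixed, an equivalent SDP of polynomial size is obtained in~\cite{SNW24} by rewriting each constraint with the block diagonalization of permutation-invariant operators from~\cite{FST22}.

Theorem~\ref{thm:nshot} in Appendix~\ref{app:nshot} reaches the same conclusion without a block diagonalization. Every linear map in the program is a tensor power, so one formula handles all of them. Positivity is tested on a Gram matrix, which is the regular $*$-representation method of de Klerk, Pasechnik, and Schrijver~\cite{dKPS07}. As in~\cite{Gij09}, the numerical data are coefficients of polynomials. The resulting matrices are larger than those in~\cite{SNW24}, though still of polynomial size.

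\section{Conclusion and future works}

We proved the three theorems of~\cite{SNW24} using only linear algebra and conditional expectations on a finite probability space. The convergence proof also lowers the dependence on both dimensions and removes the dependence on the number of outcomes.

We do not claim that the rate $1/\sqrt{k}$ is optimal. Sharp rates are now known for several extension hierarchies of states~\cite{JWX26,ZB26}, and it would be interesting to determine them for measurements, with and without partial-transpose constraints.

\onecolumn
\appendix
\counterwithin*{equation}{subsection}
\renewcommand\theequation{\thesubsection\arabic{equation}}

\subsection{Convergence of \texorpdfstring{$k$}{k}-extendible POVMs to \texorpdfstring{$\operatorname{1WL}$}{1WL}}\label{app:conv}

In this appendix, we prove the following quantitative form of Proposition~\ref{prop:conv}.

\begin{theorem}\label{thm:conv}
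Let $\{P^y_{AB}\}_{y\in\mathcal{Y}}$ be a $k$-extendible POVM with finitely many outcomes on finite-dimensional systems. Then some $\{\Lambda^y_{AB}\}_{y\in\mathcal{Y}}\in\operatorname{1WL}$ satisfies
\begin{equation}\label{eq:main}
\sum_{y\in\mathcal{Y}}\left\|P^y_{AB}-\Lambda^y_{AB}\right\|_1^2\le\frac{16\,|A|^2|B|^5}{k}.
\end{equation}
\end{theorem}

\begin{proof}
Let $d\coloneqq|B|$, and let $s=(a,b,\omega)$ range over the $t\coloneqq4d^2$ elements of $[d]\times[d]\times\{\pm1,\pm\mathrm{i}\}$. Set $|v_s\rangle\coloneqq|a\rangle+\omega|b\rangle$, and write $|v_s\rangle\!\langle v_s|=c_s\psi_s$, where $0\le c_s\le4$ and $\psi_s$ is a state (arbitrary if $c_s=0$). With $D_s\coloneqq d^2c_s\,\overline{\omega}\,|a\rangle\!\langle b|$, the polarization identity $\langle a|X|b\rangle=\frac14\sum_{\omega}\overline{\omega}\,\langle v_s|X|v_s\rangle$ says that every operator $X$ on $B$ satisfies
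\begin{equation}\label{eq:tomo}
X=\frac1t\sum_s\Tr[X\psi_s]\,D_s,\qquad\text{where }\|D_s\|_2\le4d^2 .
\end{equation}

\emph{Alice's measurement.} A record is a tuple $x=x_1^k$ of pairs $x_j=(s_j,y_j)$. Define
\begin{equation}
E^x_A\coloneqq t^{-k}\Tr_{B_1^k}\!\left[G^{y_1^k}\left(I_A\otimes\psi_{s_1}\otimes\cdots\otimes\psi_{s_k}\right)\right],
\qquad
Z_j^y(x)\coloneqq\delta_{y,y_j}D_{s_j},
\end{equation}
where $G$ is an extension as in Definition~\ref{def:ext}. Since $G$ is a POVM, so is $\{E^x_A\}_x$. Below, expectations refer to the probability distribution $p(x)\coloneqq\Tr[E^x_A]/|A|$. By~\eqref{eq:marg} and~\eqref{eq:perm}, summing $G^{y_1^k}$ over all outcomes except $y_j$ gives $P^{y_j}_{AB_j}\otimes I$. Applying~\eqref{eq:tomo} on system $B$ therefore gives, for every $j\in[k]$, the exact identity
\begin{equation}\label{eq:exact}
\sum_xE^x_A\otimes Z_j^y(x)=\frac1t\sum_s\Tr_B\!\left[P^y_{AB}(I_A\otimes\psi_s)\right]\otimes D_s=P^y_{AB}.
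\end{equation}

\emph{Bob's measurement.} By~\eqref{eq:ns} and~\eqref{eq:perm}, the operator $\sum_{y_\ell}\Tr_A[G^{y_1^k}]$ acts trivially on $B_\ell$ for every $\ell$. Hence, for $0\le j\le k$, there are operators $H^{y_1^j}\ge0$ on $B_1^j$ such that $\frac{1}{|A|}\sum_{y_{j+1}^k}\Tr_A[G^{y_1^k}]=H^{y_1^j}\otimes I_{B_{j+1}^k}$. They satisfy
\begin{equation}\label{eq:H}
\sum_{y_j}H^{y_1^j}=H^{y_1^{j-1}}\otimes I_{B_j}\quad(j\ge1),
\qquad
p(x_1^j)=t^{-j}\Tr\!\left[H^{y_1^j}\left(\psi_{s_1}\otimes\cdots\otimes\psi_{s_j}\right)\right].
\end{equation}
For $j\in[k]$, define the following operators on $B_j\simeq B$, which depend only on $x_1^{j-1}$:
\begin{equation}
F_j^y(x)\coloneqq\frac{\Tr_{B_1^{j-1}}\!\left[H^{(y_1^{j-1},\,y)}\left(\psi_{s_1}\otimes\cdots\otimes\psi_{s_{j-1}}\otimes I_{B_j}\right)\right]}{t^{\,j-1}\,p(x_1^{j-1})} .
\end{equation}
If the denominator vanishes, set $F_j^y(x)\coloneqq I_B/|\mathcal{Y}|$. By~\eqref{eq:H}, $\{F_j^y(x)\}_y$ is a POVM, and $p(x_j\,|\,x_1^{j-1})=\frac1t\Tr[F_j^{y_j}(x)\,\psi_{s_j}]$ whenever $p(x_1^{j-1})>0$. A second application of~\eqref{eq:tomo} now gives
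\begin{equation}\label{eq:mean}
\E\!\left[Z_j^y\,\middle|\,x_1^{j-1}\right]=\frac1t\sum_s\Tr\!\left[F_j^y\psi_s\right]D_s=F_j^y .
\end{equation}
An average of POVMs is a POVM, and so the following operators form a POVM in $\operatorname{1WL}$:
\begin{equation}\label{eq:Lambda}
\Lambda^y_{AB}\coloneqq\sum_xE^x_A\otimes\frac1k\sum_{j=1}^kF_j^y(x).
\end{equation}

\emph{The variance.} The difference $\Delta_j^y\coloneqq Z_j^y-F_j^y$ depends only on $x_1^j$, and by~\eqref{eq:mean} it has mean zero given $x_1^{j-1}$. Consequently, $\E\Tr[(\Delta_\ell^y)^\dagger\Delta_j^y]=0$ for $\ell<j$, and $\E\|\Delta_j^y\|_2^2=\E\|Z_j^y\|_2^2-\E\|F_j^y\|_2^2$. Averaging~\eqref{eq:exact} over $j$ gives $P^y-\Lambda^y=\sum_xE^x_A\otimes\frac1k\sum_j\Delta_j^y(x)$. Since $\|E^x_A\|_1=|A|\,p(x)$, the triangle and Cauchy--Schwarz inequalities yield
\begin{equation}
\|P^y-\Lambda^y\|_1^2
\le\frac{|A|^2}{k^2}\Bigg(\E\,\bigg\|\sum_{j=1}^k\Delta_j^y\bigg\|_1\Bigg)^{2}
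\le\frac{|A|^2d}{k^2}\,\E\,\bigg\|\sum_{j=1}^k\Delta_j^y\bigg\|_2^2
\le\frac{|A|^2d}{k^2}\sum_{j=1}^k\E\|Z_j^y\|_2^2 .
\end{equation}
Summing over $y$ and using $\sum_y\|Z_j^y\|_2^2=\|D_{s_j}\|_2^2\le16d^4$, we arrive at~\eqref{eq:main}.
\end{proof}

\begin{remark}
The estimate in~\cite[Theorem~2]{SNW24} is
\begin{equation}\label{eq:old}
\|P^y_{AB}-\Lambda^y_{AB}\|_1\le|B|^3|\mathcal{Y}|^2\left(|B||\mathcal{Y}|+1\right)\sqrt{\frac{(2\ln2)|A|^3}{k}}\qquad\forall y\in\mathcal{Y}.
\end{equation}
If $|\mathcal{Y}|=1$, the left-hand side vanishes. If $|\mathcal{Y}|\ge2$, the right-hand side is at least $12|A||B|^3/\sqrt{k}$, while~\eqref{eq:main} bounds the left-hand side by $4|A||B|^{5/2}/\sqrt{k}$. Theorem~\ref{thm:conv} thus implies~\eqref{eq:old} in all cases.
\end{remark}

\begin{remark}
The POVM in~\eqref{eq:Lambda} is built by conditioning on earlier copies, as are the approximations in~\cite{KR05,BH17,BBFS21}. The difference lies in the analysis. The information-theoretic argument shows that conditioning weakens the correlations between $A$ and the next measured copy, and it must then undo that measurement. Here~\eqref{eq:exact} and~\eqref{eq:Lambda} contain the same POVM on $A$, so that only operators on $B$ have to be compared.
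\end{remark}

\subsection{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

It suffices to show that every code with $M$ messages satisfying~\eqref{eq:code} yields a feasible point with $\lambda=1/M$. Put $L^{m,0}\coloneqq\Lambda^m$ and $L^{m,1}\coloneqq I-\Lambda^m$, and choose
\begin{equation}
\rho_A\coloneqq\frac1M\sum_{m=1}^M(\rho^m_A)^T,
\qquad
Q^{y_1^k}\coloneqq\frac1M\sum_{m=1}^M(\rho^m_A)^T\otimes L^{m,y_1}_{B_1}\otimes\cdots\otimes L^{m,y_k}_{B_k}.
\end{equation}
Every tensor factor is positive semidefinite and remains so when transposed. Hence $\rho_A$ is a state, and~\eqref{eq:s-pos} and~\eqref{eq:s-ppt} hold. Permuting the outcomes permutes the factors, which gives~\eqref{eq:s-perm}. Summing over $y_j$ replaces the factor on $B_j$ by the identity, which gives~\eqref{eq:s-sum} and~\eqref{eq:s-ns}, as well as
\begin{equation}
\sum_{y_2^k}Q^{(0,y_2^k)}=\frac1M\sum_{m=1}^M(\rho^m_A)^T\otimes\Lambda^m_{B_1}\otimes I_{B_2^k}.
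\end{equation}
Because $\sum_m\Lambda^m=I$, the partial trace of this operator over $A$ equals $I_{B_1^k}/M$, which is~\eqref{eq:s-lambda}. Finally, by~\eqref{eq:choi}, the left-hand side of~\eqref{eq:s-err} equals $\frac1M\sum_m\Tr[\Lambda^m\mathcal{N}(\rho^m)]$, and this is at least $1-\varepsilon$.

Therefore $\log_2M\le-\log_2\inf\lambda$, and taking the supremum over codes proves the theorem.\qed

\subsection{Efficient computability of the \texorpdfstring{$n$}{n}-shot bound}\label{app:nshot}

In this appendix, we reduce the size of the program for $\mathcal{N}^{\otimes n}$. Time is counted in arithmetic operations.

\begin{theorem}[\cite{SNW24}]\label{thm:nshot}
Fix $k$, $|A|$, and $|B|$. For a channel $\mathcal{N}_{A\to B}$ and $\varepsilon\in[0,1]$, one can construct, in time polynomial in $n$, an SDP of size polynomial in $n$ that has the same value as the SDP of Theorem~\ref{thm:capacity} for $\mathcal{N}^{\otimes n}$.
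\end{theorem}

\begin{proof}
Group the systems by channel use. Each variable is then a Hermitian operator on $R^{\otimes n}$, where $R$ is $AB_1^k$, $A$, or (for $\lambda$) trivial. The number of constraints, including $\lambda\ge0$, $\rho\ge0$, and $\Tr[\rho]=1$, depends only on $k$. Each says that a sum of terms $\pm\mathcal{L}^{\otimes n}(\text{variable})$, plus a constant in the scalar case, is zero or positive semidefinite. The linear maps $\mathcal{L}$ preserve Hermiticity and do not depend on $n$. They are composed of partial traces, partial transposes, the maps $\mathcal{W}^{\pi}$, tensoring with $I$ or $I/|B|$, and the pairing in~\eqref{eq:s-err}.

Tensor powers commute with permutations of the $n$ uses. Averaging a feasible point over these permutations therefore preserves feasibility and $\lambda$. We may thus take the variables, and with them all operators in the constraints, to lie in the $*$-algebras $\mathcal{A}_R$ of permutation-invariant operators on the relevant spaces $R^{\otimes n}$.

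\emph{A basis.} For an $|R|\times|R|$ matrix $U$ of commuting indeterminates, expand
\begin{equation}
U^{\otimes n}=\sum_{\alpha}U^{\alpha}C_{\alpha},\qquad U^{\alpha}\coloneqq\prod_{a,b}U_{ab}^{\alpha_{ab}},
\end{equation}
where $\alpha$ ranges over the matrices of nonnegative integers with total sum $n$. There are at most $(n+1)^{|R|^2}$ of them. The matrix $C_\alpha$ is the indicator of the positions $(a_1^n,b_1^n)$ in which each pair $(a,b)$ occurs $\alpha_{ab}$ times. These sets of positions are the orbits of $S_n$, so the $C_\alpha$ form a basis of $\mathcal{A}_R$. We use the coordinates $q_\alpha$ in this basis as the new variables. Hermiticity reads $q_{\alpha^T}=\overline{q_\alpha}$.

\emph{Linear maps.} For every linear map $\mathcal{L}$,
\begin{equation}
\sum_\alpha U^\alpha\,\mathcal{L}^{\otimes n}(C_\alpha)=\mathcal{L}(U)^{\otimes n}=\sum_\beta\mathcal{L}(U)^\beta\,C_\beta ,
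\end{equation}
where $\beta$ indexes the basis for the output system. Thus the $(\beta,\alpha)$ entry of the matrix of $\mathcal{L}^{\otimes n}$ is the coefficient of $U^\alpha$ in $\mathcal{L}(U)^\beta$.

\emph{Positivity.} A Hermitian $X\in\mathcal{A}_R$ is positive semidefinite if and only if $\Tr[K^\dagger XK]\ge0$ for all $K\in\mathcal{A}_R$. For the nontrivial direction, take $K$ to be the projection onto the negative eigenspaces of $X$, which lies in $\mathcal{A}_R$. Hence
\begin{equation}
X=\sum_\gamma q_\gamma C_\gamma\ge0
\quad\Longleftrightarrow\quad
\Big(\sum_\gamma q_\gamma\Tr\!\left[C_\alpha^\dagger C_\gamma C_\beta\right]\Big)_{\alpha,\beta}\ge0 .
\end{equation}
The number $\Tr[C_\alpha^\dagger C_\gamma C_\beta]$ is the coefficient of $U^\alpha V^\gamma W^\beta$ in $(\Tr[U^TVW])^n$, where $V$ and $W$ are two further matrices of indeterminates.

These substitutions give an SDP of polynomial size with the same value. Its data are assembled from the coefficients of polynomially many polynomials, each of which is a product of $n$ factors of degree at most three in a fixed number of indeterminates. Every partial product has polynomially many monomials, so multiplying out the factors one at a time takes polynomial time.
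\end{proof}

\end{document}
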